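# CALIBRATION WITHOUT LOSING GENERALIZED DEMOGRAPHIC PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work asks whether a score that satisfies generalized demographic parity (GDP) can be calibrated, without access to the sensitive attribute, and remain fair. Ordinary recalibration can raise GDP from zero to almost its maximum. We show that histogram binning with suitably *random* bins achieves exact calibration and preserves GDP for all sensitive attributes at once. The underlying theorem is that every underconfident score, in any dimension, can be calibrated by adding mean-zero noise. We then determine the price in squared error. For miscalibration of size $\varepsilon$, the optimal price is $\kappa\varepsilon+o(\varepsilon)$, where $\kappa$ measures overconfidence against monotone tests. With two classes the price never exceeds $\varepsilon$. With three or more, its worst case has order $\min\{1,\varepsilon/w\}$, where $w$ is the thickness of the score distribution. A finite-sample version for two classes preserves GDP exactly and uses no attribute data.

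## 1 INTRODUCTION

Scores used in lending, insurance and admissions are expected to be fair and to be readable as probabilities. For continuous sensitive attributes, Jiang et al. (2022) measure fairness by GDP, the average distance between the local and global prediction averages, and enforce it with a regularizer. Regularized training need not produce a calibrated score, so a downstream user may recalibrate it. For privacy reasons, this user often has no record of the sensitive attribute.

Independence between a score and an attribute survives any such step. GDP constrains only averages, and a nonlinear recalibration changes them. This leads to our question:

> ### *Can a GDP-fair score be calibrated without losing fairness, and at what price?*

We answer it by combining the two group strategies of Jiang et al. Averaging labels over *hard* groups of scores gives a calibrated output. If these groups are drawn at random, the expected output is a *soft* group average. We choose the law of the groups so that this soft average is exactly affine in the score, which preserves GDP.

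Our contributions are the following:

- We characterize the post-processings that preserve GDP, and compute the worst bias that any other one creates (Theorem 1).
- We prove that underconfident scores can be calibrated by mean-zero noise, for arbitrary calibration curves and any number of classes (Theorem 2).
- We find the exact first-order price of calibration, and sharp worst-case bounds that separate two classes from three (Theorems 3–5).
- We give a sample-based method whose fairness guarantee has no estimation error (Theorem 6).

## 2 RELATED WORK

**Fairness and Calibration** Mean parity has been enforced during training by Jiang et al. (2022) and Petrulionyte et al. (2026). Pleiss et al. (2017) and Reich & Vijaykumar (2020) randomize calibrated scores within known groups to meet error-rate constraints. Lu et al. (2026) study calibrated multiaccuracy for a specified class of tests and use mean-preserving rounding to a grid. We start from a fair score and require overall calibration, with no knowledge of the groups. Histogram binning is due to Zadrozny & Elkan (2001).

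**Information Design and Random Forests** The closest mathematical result is Proposition 1 of Saeedi & Shourideh (2026). In our terms, it realizes a scalar mean map that is comonotone with the calibration curve and is a mean-preserving contraction of it. The monotone case of Theorem 4 essentially follows from their result. They note that the general case is not well characterized, and Doval & Smolin (2024) describe it through duality. We need neither comonotonicity nor scalar labels.

Our monotone tests are suggested by the monotone sets that arise in optimal disclosure (Rayo & Segal, 2010; Kramkov & Xu, 2022). Lemma 1 is the known forest identity of Pilavcı et al. (2020, Proposition 2), who build on Avena & Gaudillière (2018). They use it to smooth signals on a given graph, whereas we design the graph to produce a prescribed mean.

## 3 GDP UNDER POST-PROCESSING

The label $Y$ and score $\hat Y$ take values in $\mathcal C=\{y\in\mathbb R^d: y_i\ge0,\ \sum_i y_i\le1\}$, which represents $d+1$ classes. The case $d=1$ covers binary classification and bounded regression. An *attribute* is any random variable $S$ jointly distributed with $(\hat Y,Y)$. With $|\cdot|$ the Euclidean norm,
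$$\Delta GDP(\hat Y;S)=\mathbb E\big|\mathbb E[\hat Y|S]-\mathbb E\hat Y\big|.$$
The score is *fair for $S$* if this quantity vanishes.

A *post-processing* draws $Z\in\mathcal C$ from $\hat Y$ using randomness independent of $(\hat Y,Y,S)$. Its risk is $R(Z)=\mathbb E|Z-Y|^2$. It is *calibrated* if $\mathbb E[Y|Z]=Z$. It is *safe* if $Z$ is fair for every attribute for which $\hat Y$ is fair. We call
$$r=\mathbb E[Y|\hat Y],\qquad k=\mathbb E[Z|\hat Y]$$
the *calibration curve* and the *mean map*.

**Theorem 1** (Safe Post-processing).

*(a) $Z$ is safe if and only if $k$ is almost surely affine in $\hat Y$. If $d=1$ and $k=a+t\hat Y$, then $\Delta GDP(Z;S)=|t|\,\Delta GDP(\hat Y;S)$ for every $S$.*

*Now let $d=1$, and let $S$ range over the continuous attributes for which $\hat Y$ is fair. Then*

*(b)* $\displaystyle\max_S\Delta GDP(Z;S)=\min_t\mathbb E\big|k-\mathbb Ek-t(\hat Y-\mathbb E\hat Y)\big|$;

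*(c)* $\displaystyle\sup_S\ \inf\{R(Z):Z\text{ calibrated and fair for }S\}=\min\{R(Z):Z\text{ calibrated and safe}\}$.

Appendix A contains the proof. By (c), protecting all attributes costs no more than protecting the worst single attribute whose joint law with the score is known.

By (b), ordinary recalibration can fail badly. Put mass $\gamma/2$ on each of the scores $0,1$ and mass $(1-\gamma)/2$ on each of $\frac12\pm\gamma^2$. Let $Y=\mathbb I(\hat Y>\frac12)$. For small $\gamma$, the recalibration $Z=r$ raises the GDP of some attribute from $0$ to $(1-\gamma)(\frac12-\gamma^2)$. The largest possible value of GDP is $\frac12$.

## 4 MEAN-PRESERVING CALIBRATION

We now ask which mean maps are compatible with calibration. A pair $(r,k)$ of square-integrable functions of $\hat Y$ is *realizable* if some $\mathbb R^d$-valued $Z$ satisfies
$$\mathbb E[Z|\hat Y]=k,\qquad\mathbb E[r|Z]=Z.\tag{1}$$
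When $r$ is the calibration curve, the conditional law of this $Z$ given $\hat Y$ defines a calibrated post-processing. Its values lie in $\mathcal C$ by convexity.

**Random Hard Groups** Suppose the score takes $n$ values with masses $p_i>0$. Suppose also that there are weights $c_{ij}=c_{ji}\ge0$ with
$$p_i(r_i-k_i)=\sum_j c_{ij}(k_i-k_j)\quad\text{for all }i.\tag{2}$$
For each individual, independently draw a spanning forest $F$ of $\{1,\dots,n\}$ with probability proportional to
$$W(F)=\prod_{\text{edges }ij}c_{ij}\prod_{\text{trees }T}p(T).\tag{3}$$
Output the $p$-weighted average of $r$ over the tree containing the individual's score. Lemma 1 shows that this realizes $(r,k)$.

**Underconfidence** Let $X$ be a bounded function of $\hat Y$. A *monotone test for $X$* is a square-integrable $b=b(X)\in\mathbb R^d$ such that $\langle b-b',X-X'\rangle\ge0$ almost surely, where primes denote an independent copy. We call $k$ *underconfident for $r$* if
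$$\mathbb E\langle r-k,b\rangle\ge0\quad\text{for every monotone test $b$ for $k$.}$$

**Theorem 2** (Calibration by Mean-Zero Noise). *Let $r,k$ be bounded $\mathbb R^d$-valued functions of $\hat Y$.*

*(a) If $k$ is underconfident for $r$, then $(r,k)$ is realizable.*

*(b) $k$ is underconfident for $r$ if and only if $(k+s(r-k),k)$ is realizable for every $s\in(0,1]$.*

*(c) For $d=1$, underconfidence holds if and only if $\mathbb Er=\mathbb Ek$ and $\mathbb E[(r-k)\mathbb I(k>c)]\ge0$ for all $c$.*

Appendix B contains the proof. The resulting recipe is to shrink the score affinely until it is underconfident, and then to calibrate it with noise. Both steps are safe.

**Computation Complexity Analysis** Let $d=1$, and let $k_1<\dots<k_n$ be underconfident. Then (2) is solved on a path by
$$c_{i,i+1}=\frac{\sum_{j>i}p_j(r_j-k_j)}{k_{i+1}-k_i}\ge0.$$
The trees are intervals, so the method is histogram binning with random boundaries. A recursion on the right endpoint of the first bin samples (3) in $O(n^2)$ operations.

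**Synthetic Example** Take scores $(0.2,0.5,0.8)$ with masses $(\frac14,\frac12,\frac14)$ and $r=(0.25,0.45,0.85)$. For $S=\mathbb I(\hat Y=0.5)$, replacing $\hat Y$ by $r$ raises GDP from $0$ to $0.05$. The affine map $k=(0.25,0.5,0.75)$ gives $c_{12}=0$ and $c_{23}=0.1$. The forest rule then pools the top two scores with probability $3/8$, reporting $7/12$ for both, and reports $r$ in all other cases. Its output is calibrated and has GDP zero.

## 5 ANALYSIS ON THE PRICE OF CALIBRATION

Let $\ell$ be the least-squares affine fit of $Y$ on $\hat Y$, and define
$$\mu=\mathbb EY,\qquad x=\ell-\mu,\qquad e=r-\ell,\qquad \varepsilon=\|e\|_\infty,$$
$$v=\mathbb E|x|^2,\qquad w=\min_{|a|=1}\mathbb E|\langle a,x\rangle|.$$
We call $w$ the *thickness*. Each coordinate of $e$ is orthogonal to all affine functions of $\hat Y$. Also, every calibrated $Z$ has $R(Z)=\mathbb E|Y|^2-\mathbb E\langle r,k\rangle$ and $\mathbb Ek=\mu$. Hence every safe calibrated $Z$ satisfies
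$$R(Z)-R(\ell)=\mathbb E|Z-\ell|^2=\mathbb E\langle\ell-k,x\rangle.\tag{4}$$
The *price* $\Pi$ is the minimum of (4) over such $Z$. The constant output $\mu$ shows that $\Pi\le v$.

**First-Order Price:** The price is determined by the overconfidence that monotone tests can detect.

**Theorem 3** (Exact First-Order Price). *Fix the law of $\hat Y$ and an affine $\ell$ with $w>0$. Fix a function $e_0(\hat Y)$, orthogonal to affine functions, with $\|e_0\|_\infty=1$. Suppose $r=\ell+\varepsilon e_0$ lies in $\mathcal C$ for small $\varepsilon>0$. Then, as $\varepsilon\to0$,*
$$\Pi=\kappa\varepsilon+o(\varepsilon),$$
*where*
$$\kappa=\sup\big\{-\mathbb E\langle e_0,b\rangle:\ b\text{ a monotone test for }\ell,\ \ \mathbb E[bx^\top]=\mathbb E[xx^\top]\big\}\in(0,\infty).$$

Appendix C contains the proof, which assumes no density, continuity or monotonicity. Ordinary recalibration lowers the risk of $\ell$ by $\varepsilon^2\mathbb E|e_0|^2$. Safe recalibration raises it by an amount linear in $\varepsilon$.

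**Two Classes:** For $d=1$ and $v>0$, let
$$\tau=\inf_c\frac{\operatorname{Cov}(Y,\mathbb I(\ell>c))}{\operatorname{Cov}(\ell,\mathbb I(\ell>c))},$$
where $c$ ranges over thresholds with $0<P(\ell>c)<1$.

**Theorem 4** (Two Classes). *For $d=1$ and $v>0$,*
$$\Pi\le(1-\tau)v\le\varepsilon.$$
*The first inequality is an equality if $r$ is a nondecreasing function of $\ell$. In the setting of Theorem 3, $(1-\tau)v=\kappa\varepsilon$. The constant $1$ in $\Pi\le\varepsilon$ is optimal.*

Appendix D contains the proof. Thus the explicit mean map $\mu+\tau x$ is exactly optimal for monotone curves, and optimal to first order for all curves.

**Three or More Classes:** Here no bound in terms of $\varepsilon$ alone tends to zero with $\varepsilon$.

**Theorem 5** (Many Classes). *If $w>0$, then $\Pi\le v\min\{1,4\sqrt d\,\varepsilon/w\}$, and $v\le1$. Conversely, let $d\ge2$ and $\rho=1/(3d(d+1))$. For all $0<\varepsilon\le\rho$ and $0\le\alpha\le\rho$, there is a distribution with $\|e\|_\infty=\varepsilon$, with $\alpha/\sqrt d\le w\le\alpha$, and with*
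$$\Pi\ge\frac{5\rho^2}{9}\cdot\frac{\varepsilon}{\alpha+\varepsilon}.$$

Appendix E contains the proof. For fixed $d\ge2$, the worst-case price therefore has order $\min\{1,\varepsilon/w\}$.

## 6 ESTIMATION FROM SAMPLES

Let $d=1$ and $\operatorname{Cov}(\hat Y,Y)>0$. Assume the range of the score is known and has been rescaled so that its support contains $0$ and $1$. We observe $N$ independent copies of $(\hat Y,Y)$. Fix $\eta\in(0,1)$ and set
$$K=\lceil N^{1/3}\rceil,\qquad h=1/K,\qquad \delta=2\sqrt{(K+1)/N}+\sqrt{8\log(1/\eta)/N}.$$

Round each score at random, without bias, to a neighboring point $V$ of the grid $g_i=ih$, $0\le i\le K$. Let $\hat p_i$ and $\hat q_i$ be the sample means of $\mathbb I(V=g_i)$ and $Y\mathbb I(V=g_i)$. Over stochastic matrices $\pi$ and reals $a,t$, solve the linear program
$$\begin{aligned}\min\ &\sum_{i,j}\pi_{ij}(\hat p_ig_j^2-2\hat q_ig_j)\\ \text{s.t. }&\sum_j\pi_{ij}g_j=a+tg_i\ \text{ for all }i,\qquad\sum_j\Big|\sum_i\pi_{ij}(\hat q_i-\hat p_ig_j)\Big|\le h+\delta.\end{aligned}\tag{5}$$
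A new score is rounded in the same way and passed through $\pi$ to give $Z$.

**Theorem 6** (Finite-Sample Guarantee). *For every sample and every attribute $S$, $\Delta GDP(Z;S)\le\Delta GDP(\hat Y;S)$. With probability at least $1-\eta$ over the sample,*
$$\mathbb E\big|\mathbb E[Y|Z]-Z\big|\le h+2\delta,\qquad R(Z)-R(\ell)\le(1-\tau)v+2h+4\delta.$$

Appendix F contains the proof. Sampling affects calibration and accuracy at order $N^{-1/3}$, and does not affect the fairness guarantee.

## 7 CONCLUSION

GDP does not survive ordinary recalibration, but it survives calibration by suitably chosen random hard groups. The optimal price is linear in the miscalibration, with a constant given by monotone tests, and it is uniformly small only for two classes. We have not found a closed form beyond first order for non-monotone curves, and we do not claim that the rate in Theorem 6 is optimal.

## A PROOF OF THEOREM 1

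For every attribute, $\mathbb E[Z|S]=\mathbb E[k|S]$. Given a real function $u(\hat Y)$ with $|u|\le1$, let $S_u\in\{\pm1\}$ satisfy $\mathbb E[S_u|\hat Y,Y]=u$. For every bounded $g(\hat Y)$,
$$\Delta GDP(g;S_u)=\sum_\pm\Big|\mathbb E\Big[(g-\mathbb Eg)\frac{1\pm u}2\Big]\Big|=|\operatorname{Cov}(u,g)|.\tag{6}$$
Adding an independent uniform variable on $[0,1]$ makes $S_u$ continuous without changing (6). Let $\mathcal U$ be the space of bounded real functions of $\hat Y$ that are orthogonal to affine functions.

(a) If $k$ is affine, safety and the scaling identity follow from linearity of conditional expectation. If $Z$ is safe, then by (6) each coordinate of $k$ is orthogonal to $\mathcal U$. The residual of that coordinate after a least-squares affine fit lies in $\mathcal U$, so the residual is zero.

(b) If $\hat Y$ is fair for $S$, then for every $t$,
$$\mathbb E[Z|S]-\mathbb EZ=\mathbb E\big[k-\mathbb Ek-t(\hat Y-\mathbb E\hat Y)\,\big|\,S\big].$$
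Jensen's inequality gives the upper bound. By Hahn–Banach in $L^1$, some $|u|\le1$ has $\operatorname{Cov}(u,\hat Y)=0$ and $\operatorname{Cov}(u,k)$ equal to the stated minimum. By (6), $S_u$ attains the bound.

(c) Let $\mathcal D=\{k:(r,k)\text{ is realizable}\}$. This set is bounded. It is convex because (1) is linear in the joint law of $(\hat Y,Z)$, and it is closed by Lemma 2 below. Hence it is weakly compact in $L^2$. On $\mathcal D$, the risk is the continuous affine functional $B(k)=\mathbb EY^2-\mathbb E[rk]$. Sion's minimax theorem gives
$$\min_{k\in\mathcal D\text{ affine}}B(k)=\sup_{u\in\mathcal U}\min_{k\in\mathcal D}\big(B(k)+\mathbb E[uk]\big)\le\sup_{u\in\mathcal U}\ \min_{k\in\mathcal D:\ \mathbb E[uk]=0}B(k).$$
After rescaling $u$, the last minimum is the optimum for the attribute $S_u$. The reverse inequality holds because a safe $Z$ is feasible for each $S$. The same compactness argument shows that $\Pi$ is attained in every dimension. ∎

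## B PROOF OF THEOREM 2

We use three lemmas, proved in Appendix G.

**Lemma 1.** *Under (2), the forest rule (3) realizes $(r,k)$.*

**Lemma 2.** *The set of realizable pairs is closed in $L^2\times L^2$.*

**Lemma 3.** *Let $X,f$ be bounded functions of $\hat Y$, and let $b$ be a monotone test for $X$. Suppose $Z_s$ realizes $(X+sf,k_s)$ and $\mathbb E|Z_s-X|^2\to0$ as $s\downarrow0$. Then $\mathbb E\langle X+sf-k_s,b\rangle\ge-o(s)$.*

Let $\mathbb E'$ integrate over an independent copy $X'$. Let $\mathcal K(X)$ be the $L^2$ closure of the convex cone of functions
$$\Phi_c=\mathbb E'[c(X,X')(X-X')],\qquad c\text{ bounded, symmetric and nonnegative}.$$
By symmetry,
$$\mathbb E\langle\Phi_c,b\rangle=\tfrac12\mathbb E[c\,\langle X-X',b-b'\rangle].$$
This is nonnegative for all $c$ exactly when $b$ is a monotone test, as one sees by taking $c=\mathbb I(\langle X-X',b-b'\rangle<0)$. The bipolar theorem now gives, for square-integrable $f=f(X)$,
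$$f\in\mathcal K(X)\iff\mathbb E\langle f,b\rangle\ge0\text{ for every monotone test $b$ for $X$}.\tag{7}$$

(a) We will generate $Z$ from $k$ alone, so we may replace $\hat Y$ by $k$ and $r$ by $\mathbb E[r|k]$. By (7), $r-k\in\mathcal K(k)$. By Lemma 2, it suffices to realize $(k+\Phi_c,k)$ for each $c$.

Take increasing finite partitions that generate $\sigma(k)$. Let $k^m$ and $c^m$ be the conditional expectations of $k$ and $c$ on the $m$-th partition and on its square. Put
$$r^m=k^m+\mathbb E'\big[c^m\,(k^m-(k^m)')\big].$$
On the cells of positive mass, $(r^m,k^m)$ satisfies (2) with weights $p_ip_jc^m_{ij}$. It is therefore realizable by Lemma 1. Bounded martingale convergence gives $(r^m,k^m)\to(k+\Phi_c,k)$ in $L^2$, and Lemma 2 applies.

(b) If $k$ is underconfident for $r$, it is underconfident for $k+s(r-k)$, and (a) applies. Conversely, let $f=r-k$ and let $Z_s$ realize $(k+sf,k)$. Then
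$$\mathbb E|Z_s-k|^2=\mathbb E|Z_s|^2-\mathbb E|k|^2\le\mathbb E|k+sf|^2-\mathbb E|k|^2\to0.$$
Lemma 3 gives $s\,\mathbb E\langle f,b\rangle\ge-o(s)$, so $\mathbb E\langle f,b\rangle\ge0$.

(c) Constants and the indicators $\mathbb I(k>c)$ are monotone tests, which proves necessity. For sufficiency, note that a test $b$ is a nondecreasing function of $k$ on a set of full measure (see the proof of Lemma 3). Each event $\{b>y\}$ is thus almost surely of the form $\{k>c\}$ or $\{k\ge c\}$. The hypothesis extends to the second form by taking limits. Since $\mathbb E(r-k)=0$,
$$\mathbb E[(r-k)b]=\int\mathbb E[(r-k)\mathbb I(b>y)]\,dy\ge0.\qquad∎$$

## C PROOF OF THEOREM 3

Since $w>0$, the matrix $\Sigma=\mathbb E[xx^\top]$ is invertible, and $x$ is an invertible affine function of $\hat Y$. We need one more lemma, also proved in Appendix G.

**Lemma 4.** *Let $w>0$, and let $f(\hat Y)$ be bounded and orthogonal to affine functions. If $\gamma\ge4\sqrt d\,\|f\|_\infty/w$, then $\gamma x+f\in\mathcal K(x)$.*

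**Duality.** Let $\mathcal M$ be the convex cone of matrices $\mathbb E[bx^\top]$, where $b$ ranges over monotone tests for $x$. On $\mathcal M$ define
$$\varphi(M)=\sup\{-\mathbb E\langle e_0,b\rangle:\ b\text{ a monotone test},\ \mathbb E[bx^\top]=M\}.$$
This function is concave and positively homogeneous, and $\varphi(\Sigma)=\kappa$. It is finite, since Lemma 4 and (7) give $\varphi(M)\le(4\sqrt d/w)\operatorname{tr}M$.

The map $x\mapsto Hx$ is monotone for all matrices $H$ near $I$, so $\Sigma$ is interior to $\mathcal M$. Hence $\varphi$ has a supergradient $A$ at $\Sigma$. By homogeneity, $\langle A,\Sigma\rangle=\kappa$ and $\varphi(M)\le\langle A,M\rangle$ on $\mathcal M$. By (7), these facts mean
$$\mathbb E\langle Ax,x\rangle=\kappa,\qquad e_0+Ax\in\mathcal K(x).\tag{8}$$

**Upper bound.** Put $\gamma=8\sqrt d\,\|A\|\varepsilon^2/w$ and $G=(1+\gamma)I+\varepsilon A$, which is invertible for small $\varepsilon$. Let $k=\mu+G^{-1}x$. Then
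$$G(r-k)=\varepsilon(e_0+Ax)+\big[\gamma x+\varepsilon(\gamma I+\varepsilon A)e_0\big].$$
The first term lies in $\mathcal K(x)$ by (8). The bracket lies in $\mathcal K(x)$ by Lemma 4 once $\varepsilon\le w/(8\sqrt d)$. Thus $r-k\in G^{-1}\mathcal K(x)=\mathcal K(k)$, and $(r,k)$ is realizable by Theorem 2. By (4),
$$\Pi\le\mathbb E\langle(I-G^{-1})x,x\rangle=\kappa\varepsilon+O(\varepsilon^2).$$

**Lower bound.** Let $Z_\varepsilon$ be optimal, with mean map $k_\varepsilon$. Then $\mathbb E|Z_\varepsilon-\ell|^2=\Pi\to0$. Fix a test $b$ with $\mathbb E[bx^\top]=\Sigma$. Since $\ell-k_\varepsilon$ is linear in $x$,
$$\mathbb E\langle\ell-k_\varepsilon,b\rangle=\mathbb E\langle\ell-k_\varepsilon,x\rangle=\Pi.$$
Lemma 3 gives $\Pi+\varepsilon\,\mathbb E\langle e_0,b\rangle\ge-o(\varepsilon)$. Divide by $\varepsilon$, let $\varepsilon\to0$, and take the supremum over $b$. This gives $\liminf\Pi/\varepsilon\ge\kappa$.

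**Positivity.** Lipschitz functions are dense in $L^2$, so some Lipschitz $g(x)$ has $\mathbb E\langle e_0,g\rangle<0$. Subtracting its affine fit and rescaling, we may assume that $\mathbb E[gx^\top]=0$ and that $g$ is $1$-Lipschitz. The test $b=x+g$ then shows $\kappa>0$. ∎

## D PROOF OF THEOREM 4

Let $V$ be a bounded real variable, $b=\mathbb I(V>c)$ and $q=\mathbb Eb$. If $c\ge\mathbb EV$, Chebyshev's association inequality gives
$$\operatorname{Cov}(V,b)=\mathbb E[(V-\mathbb EV)^+b]\ge q\,\mathbb E(V-\mathbb EV)^+.$$
If $c<\mathbb EV$, the same argument applied to the lower tail gives this bound with $1-q$ in place of $q$. Since $Y\in[0,1]$, we have $\mathbb E(V-\mathbb EV)^+\ge\operatorname{Cov}(V,Y)$. Every bounded mean-zero $f$ has $|\mathbb E[fb]|\le\|f\|_\infty\min\{q,1-q\}$. Together these give
$$|\mathbb E[fb]|\cdot\operatorname{Cov}(V,Y)\le\|f\|_\infty\operatorname{Cov}(V,b).\tag{9}$$

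If $\tau>0$, Theorem 2(a) and (c) realize $k=\mu+\tau x$, and (4) gives $\Pi\le(1-\tau)v$. If $\tau\le0$, the same bound follows from $\Pi\le v$. Writing $b_c=\mathbb I(\ell>c)$, we have
$$1-\tau=\sup_c\frac{-\mathbb E[e\,b_c]}{\operatorname{Cov}(\ell,b_c)}.$$
Since $\operatorname{Cov}(\ell,Y)=v$, inequality (9) with $V=\ell$ and $f=e$ gives $(1-\tau)v\le\varepsilon$. Integrating over level sets, as in Appendix B(c), shows that this supremum is unchanged when $b_c$ is replaced by an arbitrary nonconstant monotone test. This gives $(1-\tau)v=\kappa\varepsilon$.

Suppose $r$ is nondecreasing in $\ell$. Every safe calibrated $Z$ has $k=\mu+tx$ for some $t$, and
$$\mathbb E[(r-k)b_c]=\mathbb E[(r-Z)b_c]=\mathbb E\operatorname{Cov}(r,b_c\,|\,Z)\ge0.$$
Hence $t\le\tau$, which proves equality.

For sharpness, take scores $(0,1-s,1)$ with masses $(\gamma,1-\gamma-\theta,\theta)$ and $r=(0,1-s,1-s)$. As $\theta\to0$, the fit $\ell$ tends to the identity, and
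$$\varepsilon\to s,\qquad\mu\to(1-\gamma)(1-s),\qquad v\to\gamma(1-\gamma)(1-s)^2.$$
In this limit, the threshold isolating the top score gives $1-\tau\ge s/(1-\mu)$, and so $\Pi/\varepsilon\ge v/(1-\mu)$. This tends to $1-\gamma$ as $s\to0$, and $\gamma>0$ is arbitrary. ∎

## E PROOF OF THEOREM 5

**Upper bound.** We have $v\le\mathbb E|Y|^2\le1$. Let $\gamma=4\sqrt d\,\varepsilon/w$. If $\gamma\ge1$, use $\Pi\le v$. Otherwise put $k=\mu+(1-\gamma)x$. By Lemma 4,
$$r-k=\gamma x+e\in\mathcal K(x)=\mathcal K(k).$$
Theorem 2 and (4) give $\Pi\le\gamma v$.

**Lower bound.** On four equally likely points define
$$\xi_1=(-3,-1,1,3),\qquad\xi_2=(1,-1,-1,1),\qquad\zeta=(-1,3,-3,1).$$
These variables are centered and mutually orthogonal, and $\mathbb E\zeta^2=5$. As functions of $\xi_1$, the variable $\xi_2$ is $1$-Lipschitz and $\zeta$ is $3$-Lipschitz. Let $\xi_3,\dots,\xi_d$ be independent uniform signs, let $\mu$ be the barycenter of $\mathcal C$, and set
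$$\hat Y=\mu+(\rho\xi_1,\alpha\xi_2,\rho\xi_3,\dots,\rho\xi_d),\qquad r=\hat Y+(0,\varepsilon\zeta/3,0,\dots,0).$$
Every coordinate is within $3\rho$ of $1/(d+1)$, so both vectors lie in $\mathcal C$. Draw the class label with mean $r$. Then $\ell=\hat Y$ and $\|e\|_\infty=\varepsilon$.

Correlating $\langle a,x\rangle$ with $\operatorname{sign}(\xi_j)$ gives $\mathbb E|\langle a,x\rangle|\ge\alpha\max_j|a_j|$, so $w\ge\alpha/\sqrt d$. The second coordinate direction gives $w\le\alpha$.

If $Z$ is safe and calibrated, then $\mathbb E[\zeta Z_2]=\mathbb E[\zeta k_2]=0$. Therefore
$$\frac{5\varepsilon}3=\mathbb E[\zeta(r_2-Z_2)]=\mathbb E\operatorname{Cov}(\zeta,r_2\,|\,Z)\le3(\alpha+\varepsilon)\,\mathbb E\operatorname{Var}(\xi_1|Z).$$
The last step uses that $r_2$ is $(\alpha+\varepsilon)$-Lipschitz in $\xi_1$. Finally, $\mathbb E|Z-\ell|^2\ge\rho^2\,\mathbb E\operatorname{Var}(\xi_1|Z)$, and (4) gives the claim. ∎

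## F PROOF OF THEOREM 6

Program (5) is always feasible: output the grid point nearest the sample mean of $Y$. Every solution has $\mathbb E[Z|\hat Y]=a+t\hat Y$ with $a,a+t\in[0,1]$. Thus $|t|\le1$, and Theorem 1(a) gives the fairness claim.

**Uniform estimation.** Let $p_i,q_i$ be the expectations of $\hat p_i,\hat q_i$, and let $D=\sum_i(|\hat p_i-p_i|+|\hat q_i-q_i|)$. Then
$$\mathbb ED\le2\sum_i\sqrt{p_i/N}\le2\sqrt{(K+1)/N}.$$
One observation changes $D$ by at most $4/N$. By McDiarmid's inequality, $D\le\delta$ with probability at least $1-\eta$. On this event, for every $\pi$:

- the objective of (5) is within $2\delta$ of $R(Z)-\mathbb EY^2$;
- the last sum in (5) is within $\delta$ of the calibration error $\mathbb E|\mathbb E[Y|Z]-Z|$.

It therefore suffices to find a $\pi$ with affine mean, calibration error at most $h$, and risk at most $\operatorname{Var}Y-\tau v+2h$.

**A comparison rule.** Write $C=\operatorname{Cov}(\hat Y,Y)=\operatorname{Cov}(V,Y)$. Let $\theta$ be the slope of $\mu+\tau x$ as a function of $\hat Y$, so that $\tau v=\theta C$. We have $\theta\le1$. Indeed, if $\theta>0$, this mean map is realizable, so it takes values in $[0,1]$ on a support containing $0$ and $1$.

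Suppose $\theta>0$ and $C>h$. For $b=\mathbb I(V>c)$, the function $\mathbb E[b|\hat Y]$ is nondecreasing. Hence
$$\operatorname{Cov}(Y,b)\ge\theta\operatorname{Cov}(\hat Y,b)\ge\theta(1-h/C)\operatorname{Cov}(V,b),$$
where the second step is (9) with $f=V-\hat Y$. By Theorem 2, $V$ has a calibrated post-processing whose mean is affine with slope $\theta(1-h/C)$. Its risk is
$$\operatorname{Var}Y-\theta(C-h)\le\operatorname{Var}Y-\tau v+h.$$
If instead $\theta\le0$ or $C\le h$, the constant output $\mu$ satisfies the same bound.

The grid points $0$ and $1$ have positive mass. At grid points of zero mass, mix the rules at $0$ and $1$ so that the mean stays affine. Finally, round the output to the grid without bias. This keeps the mean map, creates calibration error at most $h$, and adds at most $h^2$ to the risk. ∎

## G PROOF OF LEMMAS

### G.1 PROOF OF LEMMA 1

The output is the conditional expectation of $r$ given the forest and the tree containing the score. Hence $\mathbb E[r|Z]=Z$.

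Fix $i$. Let $T$ be the tree of $F$ containing $i$, let $\bar r(T)$ be its weighted average, and put $W^-(F)=W(F)/p(T)$. Orient the edges of $T$ away from $i$, and let $T_l$ be the subtree beyond an edge $j\to l$. Summing (2) over $T$ and telescoping $k$ along paths from $i$ gives
$$p(T)\big(\bar r(T)-k_i\big)=\sum_{j\in T,\ l\notin T}c_{jl}(k_j-k_l)+\sum_{j\to l}p(T_l)(k_l-k_j).$$
Multiply by $W^-(F)$ and sum over all spanning forests of the complete graph. Deleting the edge $j\to l$ is a bijection from the terms $(F,j\to l)$ of the second sum to the terms $(F',j,l)$ of the first. Under this bijection,
$$W^-(F)\,p(T_l)=W^-(F')\,c_{jl}.$$
The two sums cancel, so $\sum_FW(F)(\bar r(T)-k_i)=0$. ∎

### G.2 PROOF OF LEMMA 2

Let $Z_n$ realize $(r_n,k_n)$, where $(r_n,k_n)\to(r,k)$ in $L^2$. The moments $\mathbb E|Z_n|^2\le\mathbb E|r_n|^2$ are bounded, so along a subsequence $(\hat Y,Z_n)$ converges in law to some $(\hat Y,Z)$.

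Let $\phi$ be continuous with at most linear growth. By uniform integrability,
$$\mathbb E[g(\hat Y)\phi(Z_n)]\to\mathbb E[g(\hat Y)\phi(Z)]$$
for bounded continuous $g$. Since the law of $\hat Y$ is fixed, this extends to all $g\in L^2$ by density and Cauchy–Schwarz. For bounded continuous $g$ and $\phi$, we can therefore pass to the limit in
$$\mathbb E[(Z_n-k_n)g(\hat Y)]=0,\qquad\mathbb E[(r_n-Z_n)\phi(Z_n)]=0.$$
This yields (1). ∎

### G.3 PROOF OF LEMMA 3

Let $\Gamma$ be the support of the law of $(X,b)$. The inequality $\langle X-X',b-b'\rangle\ge0$ is a closed condition that holds almost surely under the product law. It therefore holds on all of $\Gamma\times\Gamma$, and so for any coupling of two copies.

Take $(X',b')$ to be a conditionally independent copy of $(X,b)$ given $Z_s$. By (1),
$$\begin{aligned}\mathbb E\langle X+sf-k_s,b\rangle&=\mathbb E\langle X+sf,\ b-\mathbb E[b|Z_s]\rangle\\&=\tfrac12\mathbb E\langle X-X',b-b'\rangle+s\,\mathbb E\langle f,\ b-\mathbb E[b|Z_s]\rangle.\end{aligned}$$
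The first term is nonnegative. For any Lipschitz $g$,
$$\|b-\mathbb E[b|Z_s]\|_2\le\|b-g(Z_s)\|_2\le\|b-g(X)\|_2+\operatorname{Lip}(g)\,\|X-Z_s\|_2.$$
Lipschitz functions are dense in $L^2$, so the left side tends to zero. The second term is therefore $o(s)$. ∎

### G.4 PROOF OF LEMMA 4

The compact convex set $\{\mathbb E[x\,g(x)]:|g|\le1\}$ has support function $a\mapsto\mathbb E|\langle a,x\rangle|$. It therefore contains the ball of radius $w$ about the origin. For each $j$, choose $|g_j|\le1/w$ such that $\mathbb E[xg_j]$ is the $j$-th unit vector, and put $\psi_j=g_j-\mathbb Eg_j$. Then
$$\mathbb E\psi=0,\qquad\mathbb E[x\psi^\top]=I,\qquad|\psi|\le2\sqrt d/w.$$
The function
$$c=\gamma-\langle f,\psi'\rangle-\langle f',\psi\rangle$$
is bounded, symmetric and nonnegative. Since $x$, $f$ and $\psi$ are centered and $\mathbb E[xf^\top]=0$,
$$\mathbb E'[c\,(x-x')]=\gamma x+\mathbb E[x\psi^\top]f+\mathbb E[xf^\top]\psi=\gamma x+f.\qquad∎$$
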